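\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\oB}{\bar{\mathcal{B}}}
\newcommand{\xb}{\bar x}
\newcommand{\xba}{\bar x^*}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\varco}{\operatorname{var\,co}}
\newcommand{\tilt}{\operatorname{tilt}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\att}{\xrightarrow{f}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\hD}{\widehat D^*_f(\partial f)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

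\title{On point-based second-order characterizations of variational strong convexity in reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} For prox-regular functions on $\R^n$, Gfrerer characterized variational strong convexity and tilt stability by positive definiteness of $f$-attentive derivatives of the subgradient mapping at the reference point. We extend this characterization to all reflexive Banach spaces. Positive definiteness has to be supplemented by a Legendre-type condition, which is necessary and holds automatically in Gfrerer's setting. The test can be carried out with a limiting coderivative or, in separable spaces, with a counterpart of the subspace containing derivative. Prox-regularity is not presupposed. It is derived from a weaker first-order property and a lower bound on regular coderivatives. The finite-dimensional formula for the exact bound of variational convexity fails in $\ell^2$, and we obtain its replacement in Hilbert spaces.
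}

\section{Introduction}

Poliquin and Rockafellar \cite{PR98} showed that, for a prox-regular and subdifferentially continuous function $f$ on $\R^n$, tilt stability can be read off from one object, the limiting coderivative of $\partial f$ at the reference point. The property behind their theorem is now called {\em variational strong convexity} \cite{Ro19,Ro24}. It was characterized by coderivatives under the same assumptions in \cite{KMP}.

Gfrerer \cite{Gf} removed subdifferential continuity by introducing $f$-attentive derivatives of $\partial f$. For prox-regular functions on $\R^n$ he proved a neighborhood-based characterization of variational $s$-convexity \cite[Theorem 4.3]{Gf} and a point-based characterization of variational strong convexity and tilt stability, with exact bounds \cite[Theorem 5.1]{Gf}. He used both coderivatives and the subspace containing (SC) derivatives of \cite{GO}. Later criteria employ quadratic bundles \cite{KMPV} or strict second-order derivatives, the latter also providing tests for prox-regularity \cite{Ro26}. These results, like the recent convexity criteria in \cite{PhR}, are finite-dimensional.

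Less is known in infinite dimensions. First-order descriptions of tilt stability and variational convexity are available in wide classes of Banach spaces \cite{MN13,KKMPa}. The coderivative characterizations in \cite{MN13,MN16,KKMPb} are neighborhood-based when the dimension is infinite, and they require a Hilbert space together with prox-regularity or hypomonotonicity. Point-based conditions are known for special structures, such as polyhedric constraints combined with a Legendre Hessian \cite{MN14}. We are not aware of a point-based characterization for general extended-real-valued functions on reflexive spaces.

Our main result, Theorem \ref{ThMain}, gives one. A lower semicontinuous (lsc) function on a reflexive space is variationally strongly convex if and only if it is {\em first-order regular}, satisfies a {\em Legendre condition}, and has a positive definite $f$-attentive limiting coderivative. The first two requirements hold for every prox-regular function on $\R^n$, and examples show that neither can be omitted. Theorem \ref{ThBound} computes the exact bound in Hilbert spaces as the minimum of two numbers, the infimum of the eigenvalues and an essential bound. On $\R^n$ the two theorems give back Gfrerer's characterization, including its moduli.

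There are two obstacles. Outside Hilbert spaces, adding $\frac r2\norm{\cdot}^2$ need not make a prox-regular function strongly convex, so the usual Lipschitzian parametrization of $\gph\partial f$ is not available. We therefore minimize a penalized linearization error directly over $\gph\partial f$. Moreover, unit vectors can converge weakly to zero, so that limiting derivatives lose information. The Legendre condition allows us to convexify $f$ by a quadratic form of finite rank, and along this perturbation enough compactness survives.

Several ideas are borrowed. First-order regularity is a relaxed form of submonotonicity and subsmoothness \cite{Sp,ADT}. The finite-rank convexification imitates the classical description of Legendre forms, see \cite[Section 3.3]{BS}. Gradual removal of a quadratic shift was used in Hilbert spaces in \cite{MN13,MN16}, and the conjugacy argument leading from tilt stability to quadratic growth goes back to \cite{DL,MN13}.

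Section 2 collects definitions and known tools, and Section 3 sets up the derivatives. Section 4 proves the neighborhood-based criterion on which the point-based results of Section 5 rest.

Throughout, $X\neq\{0\}$ is a real reflexive Banach space, and no smoothness of its norm is assumed. Weak convergence is written $\wto$. The symbols $\B_\epsilon(x)$ and $\oB_\epsilon(x)$ stand for open and closed balls, and $\delta_C$ is the indicator function of $C$.

\section{Preliminaries from variational analysis}

Let $f:X\to(-\infty,\infty]$ be lsc. For $x\in\dom f$, $x^*\in X^*$ and $y\in X$ put
\[\Delta(y;x,x^*):=f(y)-f(x)-\skalp{x^*,y-x}.\]
The regular subdifferential $\widehat\partial f(x)$ consists of all $x^*$ with $\liminf_{y\to x}\Delta(y;x,x^*)/\norm{y-x}\geq0$. The limiting subdifferential $\partial f(x)$ consists of the weak limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. For points of $\gph\partial f$, {\em $f$-attentive convergence} $(x_k,x_k^*)\att(x,x^*)$ means norm convergence together with $f(x_k)\to f(x)$.

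A pair $(\xb,\xba)\in\gph\partial f$ is fixed from now on, and all local properties of $f$ are understood at $\xb$ for $\xba$. We use the localizations
\[G(\epsilon,R):=\{(x,x^*)\in\gph\partial f\mid \norm{x-\xb}<\epsilon,\ f(x)<f(\xb)+\epsilon,\ \norm{x^*-\xba}<R\}\]
and $G(\epsilon):=G(\epsilon,\epsilon)$. A sequence converging $f$-attentively to a point of $G(\epsilon,R)$ eventually lies in this set. If $(x_k,x_k^*)\in G(\epsilon_k)$ and $\epsilon_k\to0$, then $(x_k,x_k^*)\att(\xb,\xba)$ by lower semicontinuity.

\begin{definition}\label{DefVC}
Let $s\in\R$. We call $f$ {\em variationally $s$-convex} if for some $\epsilon>0$
\begin{equation}\label{EqGrowth}
\Delta(y;x,x^*)\geq\frac s2\norm{y-x}^2\quad\text{for all }(x,x^*)\in G(\epsilon),\ y\in\B_\epsilon(\xb).
\end{equation}
The supremum of all such $s$ is the {\em exact bound} $\varco f\in[-\infty,\infty]$. The function is {\em prox-regular} if $\varco f>-\infty$, and {\em variationally strongly convex} if $\varco f>0$.
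\end{definition}

On $\R^n$ this is equivalent to Rockafellar's original definition \cite[Theorem 1]{Ro24}. In Banach spaces we take \eqref{EqGrowth} as the definition; see \cite{KKMPa} for variants. The identity
\begin{equation}\label{EqId}
\Delta(u;x,x^*)+\Delta(x;u,u^*)=\skalp{u^*-x^*,u-x}
\end{equation}
shows that \eqref{EqGrowth} implies
\begin{equation}\label{EqMono}
\skalp{u^*-x^*,u-x}\geq s\norm{u-x}^2\quad\text{for all }(x,x^*),(u,u^*)\in G(\epsilon).
\end{equation}

\begin{definition}[cf.\ \cite{PR98}]
The point $\xb$ is a {\em tilt-stable local minimizer} of $f-\xba$ with modulus $\ell>0$ if, for some $\gamma>0$, the mapping
\[M(v):=\argmin\{f(x)-\skalp{v,x}\mid x\in\oB_\gamma(\xb)\}\]
is single-valued and $\ell$-Lipschitz near $\xba$, with $M(\xba)=\xb$. The infimum of these moduli is denoted by $\tilt f$.
\end{definition}

We need the following standard facts about a reflexive space $Z$.
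\begin{enumerate}
\item[(T1)] Let $\varphi_1:Z\to\R$ be locally Lipschitz, let $\varphi_2$ be proper and lsc, and let $\varphi_1+\varphi_2$ be bounded below. Then there are a minimizing sequence $p_k$ for $\varphi_1+\varphi_2$, points $q_k$, and subgradients $\zeta_k\in\widehat\partial\varphi_1(q_k)$, $\xi_k\in\widehat\partial\varphi_2(p_k)$ with $\norm{p_k-q_k}\to0$ and $\norm{\zeta_k+\xi_k}\to0$. This is Ekeland's principle combined with the fuzzy sum rule \cite[Theorem 2.33]{Mo}.
\item[(T2)] If $n_1,n_2$ are continuous convex functions on $Z$ and $P\in C^1(\R^2)$, then the regular subgradients of $P(n_1,n_2)$ at $q$ belong to $P_1\,\partial n_1(q)+P_2\,\partial n_2(q)$, where $P_1,P_2$ are the partial derivatives of $P$ at $(n_1(q),n_2(q))$ \cite[Theorem 2.3.9]{Cl}.
\item[(T3)] A Lipschitz function on an open ball of $Z$ is $\ell$-Lipschitz if all its regular subgradients have norm at most $\ell$ \cite[Section 3.2]{Mo}.
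\item[(T4)] If $Z$ is separable, a Lipschitz mapping from an open ball of $Z$ into a reflexive space is G\^ateaux differentiable outside a Gaussian null set \cite[Theorem 6.42]{BL}. By Fubini's theorem, every segment in the ball has arbitrarily small translates at almost all of whose points the derivative exists. Hence the mapping is $\ell$-Lipschitz if all its G\^ateaux derivatives have norm at most $\ell$.
\item[(T5)] Every point in the weak closure of a bounded set $E\subset Z$ is the weak limit of a sequence in $E$. This is a form of the Eberlein--\v Smulian theorem \cite[Chapter 3]{FH}.
\end{enumerate}

\section{$f$-attentive derivatives in reflexive spaces}

Let $(x,x^*)\in\gph\partial f$. Following \cite{Gf}, we write $z^*\in\hD(x,x^*)(z)$ if
\begin{equation}\label{EqCoder}
\skalp{z^*,u-x}-\skalp{u^*-x^*,z}\leq o\big(\norm{u-x}+\norm{u^*-x^*}\big)\quad\text{as }(u,u^*)\att(x,x^*).
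\end{equation}
The tangent cone $T^f(x,x^*)$ consists of the norm limits of $(u_k-x,u_k^*-x^*)/t_k$, where $t_k\downarrow0$ and $(u_k,u_k^*)\att(x,x^*)$. We call $(x,x^*)$ a {\em smooth point} if $T:=T^f(x,x^*)$ is a self-adjoint subspace, that is,
\[T=\{(z,z^*)\in X\times X^*\mid\skalp{z^*,u}=\skalp{u^*,z}\text{ for all }(u,u^*)\in T\}.\]

\begin{definition}\label{DefSeq}
A sequence $(z_k,z_k^*)$ in $X\times X^*$ is called
\begin{enumerate}
\item[(i)] a {\em coderivative sequence} if $z_k^*\in\hD(x_k,x_k^*)(z_k)$ for some $(x_k,x_k^*)\att(\xb,\xba)$;
\item[(ii)] an {\em SC sequence} if $(z_k,z_k^*)\in T^f(x_k,x_k^*)$ for some smooth points $(x_k,x_k^*)\att(\xb,\xba)$.
\end{enumerate}
It is {\em normalized} if $\norm{z_k}=1$ for all $k$. The pairs $(z,z^*)$ such that
\begin{equation}\label{EqLimit}
z_k\wto z,\qquad\norm{z_k^*-z^*}\to0
\end{equation}
for some coderivative sequence form the graph of the {\em limiting coderivative} $D_f^*(\partial f)(\xb,\xba)$. The pairs obtained in the same way from SC sequences form the {\em SC cone} $\Sigma_f(\xb,\xba)$.
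\end{definition}

The convergence \eqref{EqLimit} is that of the reversed mixed coderivative in \cite{Mo}. For $X=\R^n$ we obtain Gfrerer's limiting coderivative. If in addition $f$ is prox-regular, then $\Sigma_f(\xb,\xba)$ is the union of the subspaces in his $f$-attentive SC derivative, by \cite[Proposition 3.5]{Gf} and compactness of the Grassmannian. The next lemma is the counterpart of \cite[Proposition 3.2]{Gf}.

\begin{lemma}\label{LemCalc}
Let $h\in C^2(X)$ and consider $F:=f+h$ at $\xb$ for $\xba+\nabla h(\xb)$. The map $(x,x^*)\mapsto(x,x^*+\nabla h(x))$ is a bijection from $\gph\partial f$ onto $\gph\partial F$ which preserves attentive convergence and smooth points in both directions. At corresponding points, the tangent cones and the graphs of the regular coderivatives are related by
\[(z,z^*)\mapsto(z,z^*+\nabla^2h(x)z).\]
Moreover, $\varco f-\norm{\nabla^2h(\xb)}\leq\varco F\leq\varco f+\norm{\nabla^2h(\xb)}$.
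\end{lemma}
\begin{proof}
We have $\widehat\partial F=\widehat\partial f+\nabla h$ and hence $\partial F=\partial f+\nabla h$. By continuity of $h$ and $\nabla h$, the map and its inverse preserve attentive convergence and send sufficiently small localizations into any prescribed one. The claims on derivatives and smooth points follow on inserting $\nabla h(u)-\nabla h(x)=\nabla^2h(x)(u-x)+o(\norm{u-x})$ into the definitions and using the symmetry of $\nabla^2h(x)$. Finally, passing from $f$ to $F$ changes $\Delta$ by $h(y)-h(x)-\skalp{\nabla h(x),y-x}$. The absolute value of this term is at most $\frac12(\norm{\nabla^2h(\xb)}+o(1))\norm{y-x}^2$ as $x,y\to\xb$.
\end{proof}

The following property takes the place of prox-regularity.

\begin{definition}\label{DefFOR}
The function $f$ is {\em first-order regular} if there are arbitrarily small $R>0$ for which one can find $\kappa\in[0,R)$ and $\epsilon>0$ such that every $(x,x^*)\in G(\epsilon,R)$ satisfies
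\begin{enumerate}
\item[(F1)] $x^*\in\widehat\partial f(x)$,
\item[(F2)] $\Delta(y;x,x^*)\geq-\kappa\norm{y-x}$ for all $y\in\B_\epsilon(\xb)$.
\end{enumerate}
\end{definition}

Prox-regular functions are first-order regular: \eqref{EqGrowth} gives (F1), and it gives (F2) as soon as $|s|\epsilon\leq\kappa$. The same is true for the sum of a prox-regular function and any $C^1$ function, because the latter contributes $o(\norm{y-x})$ to $\Delta$ as $x,y\to\xb$. Such a sum need not be prox-regular.

\section{A neighborhood-based characterization of variational $s$-convexity}

\begin{theorem}\label{ThNbh}
For every $s\in\R$ the two statements below are equivalent.
\begin{enumerate}
\item[(i)] $f$ is variationally $s$-convex.
\item[(ii)] $f$ is first-order regular and, for some $\epsilon_0>0$,
\begin{equation}\label{EqNbh}
\skalp{z^*,z}\geq s\norm z^2\quad\text{whenever }z^*\in\hD(x,x^*)(z),\ (x,x^*)\in G(\epsilon_0).
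\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
ad (i)$\Rightarrow$(ii): First-order regularity has already been noted. Let \eqref{EqGrowth} hold, and take $(x,x^*)\in G(\epsilon)$ and $z^*\in\hD(x,x^*)(z)$. After a translation and the subtraction of an affine function, we may assume $x=0$, $x^*=0$ and $f(0)=0$. Then $f\geq\frac s2\norm\cdot^2$ on some ball $C=\oB_\gamma(0)$. Fix $\lambda>|s|$, and for $t>0$ put
\[\varphi_1(u):=\frac\lambda2\norm{u+tz}^2-t\skalp{z^*,u},\qquad\varphi_2:=f+\delta_C.\]
If $(\varphi_1+\varphi_2)(u)\leq\varphi_1(0)+t^2$, then
\[\frac{s+\lambda}2\norm u^2-t\big(\lambda\norm z+\norm{z^*}\big)\norm u\leq t^2,\]
so that $\norm u=O(t)$ and $f(u)=O(t^2)$. For small $t$ such points are interior to $C$. Thus (T1) yields $u_t=O(t)$ with $f(u_t)=O(t^2)$, a subgradient $u_t^*\in\widehat\partial f(u_t)$, and $w_t\in X$, $w_t^*\in X^*$ such that
\[\norm{w_t-(u_t+tz)}\leq t^2,\quad\skalp{w_t^*,w_t}=\norm{w_t}^2=\norm{w_t^*}^2,\quad\norm{u_t^*-tz^*+\lambda w_t^*}\leq t^2.\]
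Consequently $u_t^*=O(t)$, $(u_t,u_t^*)\att(0,0)$ as $t\downarrow0$, and
\[\skalp{u_t^*-tz^*,u_t+tz}=-\lambda\norm{u_t+tz}^2+o(t^2).\]
Expanding the left side and applying \eqref{EqMono} and \eqref{EqCoder}, we get
\begin{align*}
t^2\skalp{z^*,z}&=\skalp{u_t^*,u_t}+\lambda\norm{u_t+tz}^2-t\big(\skalp{z^*,u_t}-\skalp{u_t^*,z}\big)+o(t^2)\\
&\geq s\norm{u_t}^2+\lambda\big(\norm{u_t}-t\norm z\big)^2-o(t^2)\geq\frac{s\lambda}{s+\lambda}\,t^2\norm z^2-o(t^2).
\end{align*}
Divide by $t^2$, let $t\downarrow0$, and then let $\lambda\to\infty$. This proves \eqref{EqNbh} with $\epsilon_0=\epsilon$.

ad (ii)$\Rightarrow$(i): Assume $\xb=0$, $\xba=0$ and $f(0)=0$. Take $R$, $\kappa$, $\epsilon$ as in Definition \ref{DefFOR} with $R,\epsilon\leq\epsilon_0$. Choose $R_1\in(\kappa,R)$ and $R_0\in(0,R_1-\kappa)$. Since $R_1-R_0>\kappa$, there are $\tau\in(0,1)$ and $\beta\in C^1(\R)$ with
\[\beta=0\text{ on }(-\infty,R_0],\qquad0\leq\beta'\leq\tau,\qquad\beta(R_1)>\kappa.\]
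Choose $\delta\in(0,\epsilon)$ with $(R+\kappa)\delta<\epsilon$ and $|s|\delta\leq\beta(R_1)-\kappa$, and set
\[N:=\max\Big\{\frac{2R_1}\delta,\frac{4|s|}{1-\tau}\Big\},\qquad K:=\{(x,x^*)\in G(\epsilon,R)\mid\norm x\leq\delta,\ \norm{x^*}\leq R_1\}.\]

We first check that $K$ is closed and that $(x,x^*)\mapsto f(x)$ is continuous on $K$. By (F2) with $y=0$ we have $f(x)\leq(R+\kappa)\delta$ on $K$. Let $(x_k,x_k^*)\in K$ converge to $(x,x^*)$. Lower semicontinuity and (F2) with $y=x$ give $f(x_k)\to f(x)\leq(R+\kappa)\delta<\epsilon$. Then (F1) gives $x^*\in\partial f(x)$, so $(x,x^*)\in K$.

Now fix $\eta>0$ and $y\in\dom f$ with $\norm y\leq\delta/2$. On $X\times X^*$ define
\[\varphi_1(x,x^*):=P\big(\norm{x-y},\norm{x^*}\big),\qquad P(d,e):=-\frac s2d^2+d\big(\eta+\beta(e+Nd)\big).\]
Let $\varphi_2(x,x^*):=\Delta(y;x,x^*)$ on $K$ and $\varphi_2:=\infty$ elsewhere. This function is proper and lsc. We claim that
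\begin{equation}\label{EqClaim}
\varphi_1+\varphi_2\geq0.
\end{equation}
On $K$ we have $d:=\norm{x-y}\leq2\delta$, and (F2) implies
\begin{equation}\label{EqLower}
(\varphi_1+\varphi_2)(x,x^*)\geq d\big(\beta(\norm{x^*}+Nd)-\beta(R_1)\big).
\end{equation}
In particular, the sum is bounded below. Suppose that its infimum is negative, and take $p_k=(x_k,x_k^*)$, $q_k=(\tilde x_k,\tilde x_k^*)$, $\zeta_k$ and $\xi_k=(\xi_k^1,\xi_k^2)\in X^*\times X$ from (T1). By \eqref{EqLower}, for large $k$ the numbers $\norm{x_k-y}$ are bounded away from zero and $\norm{x_k^*}+N\norm{x_k-y}<R_1$. Hence $\norm{x_k^*}<R_1$ and $\norm{x_k}<\delta$, so every sequence converging $f$-attentively to $p_k$ eventually lies in $K$. By (F1), as $(u,u^*)\att p_k$,
\begin{align*}
\varphi_2(u,u^*)-\varphi_2(p_k)&=-\Delta(u;x_k,x_k^*)+\skalp{u^*-x_k^*,u-y}\\
&\leq\skalp{u^*-x_k^*,x_k-y}+o\big(\norm{u-x_k}+\norm{u^*-x_k^*}\big).
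\end{align*}
Together with $\xi_k\in\widehat\partial\varphi_2(p_k)$, this shows that
\begin{equation}\label{EqNormal}
\xi_k^1\in\hD(x_k,x_k^*)(x_k-y-\xi_k^2).
\end{equation}

Put $d_k:=\norm{\tilde x_k-y}$, $\theta_k:=\norm{\tilde x_k^*}+Nd_k$, $b_k:=\beta'(\theta_k)\in[0,\tau]$ and $c_k:=\eta+\beta(\theta_k)+Nb_kd_k$. By (T2),
\[\zeta_k=\big((c_k-sd_k)j_k,\ b_kd_kw_k\big)\quad\text{with}\quad\norm{j_k}\leq1,\ \skalp{j_k,\tilde x_k-y}=d_k,\ \norm{w_k}\leq1.\]
The bounded sequences
\[z_k:=\tilde x_k-y+b_kd_kw_k,\qquad z_k^*:=(sd_k-c_k)j_k\]
therefore differ from $x_k-y-\xi_k^2$ and $\xi_k^1$ by null sequences. From \eqref{EqNbh} and \eqref{EqNormal} we infer
\begin{equation}\label{EqLiminf}
\liminf_{k\to\infty}\big(\skalp{z_k^*,z_k}-s\norm{z_k}^2\big)\geq0.
\end{equation}
On the other hand, both $\skalp{j_k,z_k}$ and $\norm{z_k}$ lie between $(1-b_k)d_k$ and $(1+b_k)d_k$. By the choice of $N$,
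\begin{align*}
\skalp{z_k^*,z_k}-s\norm{z_k}^2&=s\big(d_k\skalp{j_k,z_k}-\norm{z_k}^2\big)-c_k\skalp{j_k,z_k}\\
&\leq4|s|b_kd_k^2-(\eta+Nb_kd_k)(1-\tau)d_k\leq-\eta(1-\tau)d_k.
\end{align*}
Since $\liminf d_k>0$, this contradicts \eqref{EqLiminf}, and \eqref{EqClaim} is proved.

The constants $\delta$, $N$ and $R_0$ do not depend on $\eta$ or $y$. Letting $\eta\downarrow0$ in \eqref{EqClaim}, we obtain $\Delta(y;x,x^*)\geq\frac s2\norm{y-x}^2$ for all $(x,x^*)\in K$ with $\norm{x^*}+N\norm{x-y}\leq R_0$. Thus \eqref{EqGrowth} holds with $\epsilon$ replaced by $\min\{\delta/2,R_0/(1+2N)\}$.
\end{proof}

\begin{corollary}\label{CorSeq}
\begin{enumerate}
\item[(i)] If $f$ is variationally $s$-convex, then every coderivative sequence and every SC sequence satisfies $\skalp{z_k^*,z_k}\geq s\norm{z_k}^2$ for large $k$.
\item[(ii)] If $f$ is first-order regular, then, with $\inf\emptyset=\infty$,
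\begin{equation}\label{EqExact}
\varco f=\inf\Big\{\liminf_{k\to\infty}\skalp{z_k^*,z_k}\ \Big|\ (z_k,z_k^*)\text{ is a normalized coderivative sequence}\Big\}.
\end{equation}
Moreover, $f$ is prox-regular provided none of these lower limits equals $-\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (i) follows from Theorem \ref{ThNbh} for coderivative sequences and from \eqref{EqMono} for SC sequences. It gives ``$\leq$'' in \eqref{EqExact}. If $\varco f<\infty$, take reals $s_k>\varco f$ tending to $\varco f$. By Theorem \ref{ThNbh}, condition \eqref{EqNbh} fails for $s=s_k$ and $\epsilon_0=1/k$. After scaling we obtain a normalized coderivative sequence with $\skalp{z_k^*,z_k}<s_k$. This proves the remaining assertions.
\end{proof}

Both parts of Definition \ref{DefFOR} are needed in Theorem \ref{ThNbh}, even in finite dimensions.

\begin{example}\label{ExFOR}
(a) The requirement $\kappa<R$ cannot be relaxed to $\kappa=R$. In $\R^2$ let $C_0=\{x_2=0\}$, $C_1=\{x_2=x_1^2\}$, $f=\delta_{C_0\cup C_1}$ and $\xb=\xba=0$. The curves have a common normal line at the origin. Hence (F1) holds and $\gph\partial f=\gph\partial\delta_{C_0}\cup\gph\partial\delta_{C_1}$. Clearly (F2) holds with $\kappa=R$.

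For each $\delta_{C_i}$ one has $\Delta(y;x,x^*)\geq-\norm{x^*}\norm{y-x}^2$, so both functions are variationally $(-1)$-convex. Inequality \eqref{EqCoder} passes from the union to its pieces, and therefore $f$ satisfies \eqref{EqNbh} with $s=-1$. Yet $f$ is not prox-regular: for $x=(t,0)$, $x^*=(0,\nu)$ and $y=(t,t^2)$ we have $\Delta(y;x,x^*)=-\nu\norm{y-x}$.

(b) Condition (F1) cannot be dropped. We adapt a familiar Lipschitz pathology, cf.\ \cite[Section 4]{PhR}. Let $\chi:\R\to\{-1,1\}$ be measurable and take each value on a set of positive measure in every interval. Put $f(x)=\int_0^x(t+t^2\chi(t))\,dt$ and $\xb=\xba=0$. If $|c-x|<x^2$, then $t\mapsto f(t)-ct$ is monotone on no interval near $x$, so its local minimizers accumulate at $x$. It follows that $\partial f(x)=[x-x^2,x+x^2]$, and (F2) holds for any $\kappa>0$ and small $\epsilon$.

At interior points of $\gph\partial f$, \eqref{EqCoder} forces $z=z^*=0$. At points of the curves $x^*=x\pm x^2$ it forces $z^*=(1\pm2x)z$. So \eqref{EqNbh} holds with $s=\frac12$, although \eqref{EqMono} fails for every $s$.
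\end{example}

\section{Point-based characterizations of variational strong convexity and tilt stability}

\begin{definition}\label{DefLeg}
The function $f$ satisfies the {\em Legendre condition} if, for every normalized coderivative sequence,
\begin{enumerate}
\item[(L1)] $\liminf_k\skalp{z_k^*,z_k}>-\infty$,
\item[(L2)] $\liminf_k\skalp{z_k^*,z_k}>0$ provided that $z_k\wto0$.
\end{enumerate}
\end{definition}

By Corollary \ref{CorSeq}, (L1) holds for every prox-regular function. Condition (L2) is void when $\dim X<\infty$.

\begin{theorem}\label{ThMain}
Let $X$ be a reflexive Banach space, let $f:X\to(-\infty,\infty]$ be lsc, and let $\xba\in\partial f(\xb)$. The three statements below are equivalent.
\begin{enumerate}
\item[(i)] $f$ is variationally strongly convex.
\item[(ii)] $f$ is first-order regular, and $\xb$ is a tilt-stable local minimizer of $f-\xba$.
\item[(iii)] $f$ is first-order regular, satisfies the Legendre condition, and
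\begin{equation}\label{EqPD}
\skalp{z^*,z}>0\quad\text{whenever }z^*\in D_f^*(\partial f)(\xb,\xba)(z),\ z\neq0.
\end{equation}
\end{enumerate}
If $X$ is separable, they are also equivalent to
\begin{enumerate}
\item[(iv)] $f$ is first-order regular, satisfies the Legendre condition, and
\begin{equation}\label{EqSC}
\skalp{z^*,z}>0\quad\text{whenever }(z,z^*)\in\Sigma_f(\xb,\xba),\ z\neq0.
\end{equation}
\end{enumerate}
Under these conditions $\tilt f=1/\varco f$, where $1/\infty:=0$ and $\varco f$ is given by \eqref{EqExact}.
\end{theorem}

Two auxiliary results precede the proof. The first one contains the equivalence of (i) and (ii), with matching moduli.

\begin{proposition}\label{PropTilt}
Let $\sigma>0$. Then $f$ is variationally $\sigma$-convex if and only if it is first-order regular and $\xb$ is a tilt-stable local minimizer of $f-\xba$ with modulus $1/\sigma$. In this case there are $\gamma,\epsilon,\rho>0$ such that
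\begin{equation}\label{EqGraph}
G(\epsilon,\rho)=\{(M(v),v)\mid v\in\B_\rho(\xba)\},
\end{equation}
and on $\B_\rho(\xba)$ the mapping $M$ is a Lipschitz gradient and $f\circ M$ is continuous.
\end{proposition}
\begin{proof}
Assume $\xb=0$, $\xba=0$ and $f(0)=0$. Let \eqref{EqGrowth} hold with $s=\sigma$. Pick $\gamma\in(0,\epsilon)$ and $0<\rho<\min\{\epsilon,\sigma\gamma/2,\epsilon/\gamma\}$, and let $\norm v<\rho$. Since $f\geq\frac\sigma2\norm\cdot^2$ on $\oB_\gamma(0)$, the infimum of $f-v$ over this ball is finite and nonpositive, whereas its infimum over the boundary is positive. Thus (T1) yields a minimizing sequence $x_k$ of interior points and $x_k^*\in\widehat\partial f(x_k)$ with $x_k^*\to v$.

As $\limsup f(x_k)\leq\rho\gamma<\epsilon$, the pairs $(x_k,x_k^*)$ eventually lie in $G(\epsilon)$. By \eqref{EqMono}, $x_k$ is a Cauchy sequence, and its limit belongs to $M(v)$. Every $x\in M(v)$ is an interior point with $f(x)\leq\rho\gamma$, so $(x,v)\in G(\epsilon)$. Now \eqref{EqMono} shows that $M$ is single-valued and $1/\sigma$-Lipschitz on $\B_\rho(0)$, that $M(0)=0$, and that \eqref{EqGraph} holds.

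Next assume only that $M$ is single-valued and $1/\sigma$-Lipschitz on $\B_\rho(0)$ with $M(0)=0$. We may take $\rho<\sigma\gamma$. The function $g:=(f+\delta_{\oB_\gamma(0)})^*$ is convex and $\gamma$-Lipschitz, $g(0)=0$, and $M$ is a continuous selection of $\partial g$. Hence $\nabla g=M$ on $\B_\rho(0)$, and $f(M(v))=\skalp{v,M(v)}-g(v)$ is continuous there. This proves the final assertions of the proposition.

For $y\in\dom f$ with $\norm y\leq\rho/(4\sigma)$, the function
\[\Phi_y(v):=f(y)+g(v)-\skalp{v,y}=\Delta(y;M(v),v),\qquad v\in\B_\rho(0),\]
is convex and nonnegative, with $1/\sigma$-Lipschitz gradient $M(v)-y$. Let $\norm v\leq\rho/4$ and $d:=\norm{M(v)-y}$, and choose a unit functional $j$ with $\skalp{j,M(v)-y}=d$. Then $v-\sigma dj\in\B_\rho(0)$ and $0\leq\Phi_y(v-\sigma dj)\leq\Phi_y(v)-\frac\sigma2d^2$. Therefore
\begin{equation}\label{EqPhi}
\Phi_y(v)\geq\frac\sigma2\norm{M(v)-y}^2\qquad(\norm v\leq\rho/4).
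\end{equation}

Suppose now that $f$ is first-order regular. In view of \eqref{EqPhi}, variational $\sigma$-convexity will follow once we know that $x=M(x^*)$ for all $(x,x^*)$ in some $G(\epsilon')$. Take $R\leq\rho/8$, $\kappa$ and $\epsilon$ as in Definition \ref{DefFOR}. Choose $0<\epsilon'\leq\min\{\epsilon/2,R,\rho/(4\sigma)\}$ so small that
\[\Phi_x(x^*)=f(x)+g(x^*)-\skalp{x^*,x}<\sigma\epsilon^2/8\quad\text{on }G(\epsilon').\]
Fix $(x,x^*)\in G(\epsilon')$. For $r\in[0,R]$ let $v_r$ minimize $\Phi_x$ over the weakly compact ball $\oB_r(x^*)$, and put
\[m(r):=\Phi_x(v_r),\qquad d_r:=\norm{M(v_r)-x}.\]
The function $m$ is continuous and nonincreasing. By \eqref{EqPhi} we have $\frac\sigma2d_r^2\leq m(r)$. Hence $d_r<\epsilon/2$ and $M(v_r)\in\B_\epsilon(0)$. Since $m(r)=\Delta(x;M(v_r),v_r)$, we also see that $d_r=0$ if and only if $m(r)=0$.

Optimality of $v_r$ means that $\skalp{v_r-x^*,M(v_r)-x}=-rd_r$. By \eqref{EqId},
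\begin{equation}\label{EqViol}
\Delta(M(v_r);x,x^*)=-rd_r-m(r)\leq-rd_r.
\end{equation}
For $r=R>\kappa$, condition (F2) forces $d_R=0$. Let $r_0$ be the smallest zero of $m$. If $r_0>0$, then $0<d_r\to0$ as $r\uparrow r_0$, and \eqref{EqViol} contradicts (F1). Thus $r_0=0$, that is, $x=M(x^*)$.
\end{proof}

Formula \eqref{EqExact} provides pairs for which $\skalp{z^*,z}$ is small. To pass to the limit \eqref{EqLimit} we need control of $\norm{z^*}$.

\begin{lemma}\label{LemKernel}
Suppose that $0<\varco f<\sigma<\infty$, and let $\epsilon>0$. Then there are $(x,x^*)\in G(\epsilon)$ and $z^*\in\hD(x,x^*)(z)$ with $\norm z=1$ and $\norm{z^*}<\sigma$. If $X$ is separable, there are also a smooth point $(x,x^*)\in G(\epsilon)$ and $(z,z^*)\in T^f(x,x^*)$ with $\norm z=1$ and $\norm{z^*}<\sigma$.
\end{lemma}
\begin{proof}
Apply Proposition \ref{PropTilt} with a positive modulus below $\varco f$. We obtain a Lipschitz mapping $M=\nabla g$ on an open ball $V$ around $\xba$, and we shrink $V$ so that $(M(v),v)\in G(\epsilon)$ for $v\in V$. By \eqref{EqGraph} and continuity of $f\circ M$, the $f$-attentive derivatives at these points are computed from the set $\{(M(v),v)\mid v\in V\}$ with ordinary convergence. The mapping $M$ is not $1/\sigma$-Lipschitz on $V$, since otherwise Proposition \ref{PropTilt} would give $\varco f\geq\sigma$.

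Hence $\psi:=\skalp{p,M(\cdot)}$ is not $1/\sigma$-Lipschitz on $V$ for some unit vector $p\in X^*$. By (T3) there are $v\in V$ and $w\in\widehat\partial\psi(v)\subset X$ with $\norm w>1/\sigma$. Comparison with \eqref{EqCoder} shows that $-p\in\hD(M(v),v)(-w)$. Division by $\norm w$ gives the first assertion.

If $X$ is separable, so is $X^*$. By (T4), at some $v\in V$ the mapping $M$ has a G\^ateaux derivative $B:X^*\to X$ with $\norm B>1/\sigma$. As $M$ is Lipschitz,
\[T^f(M(v),v)=\{(Bp,p)\mid p\in X^*\}.\]
On each two-dimensional plane through $v$, G\^ateaux differentiability of a Lipschitz mapping implies Fr\'echet differentiability. So the restriction of $g$ to the plane is twice differentiable at $v$, and $B$ is symmetric. It follows that $(M(v),v)$ is a smooth point. Finally, take $(z,z^*)=(Bp,p)$ with $\norm{Bp}=1$ and $\norm p<\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
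Proposition \ref{PropTilt} gives (i)$\Leftrightarrow$(ii) and the formula for $\tilt f$. For the rest of the proof assume $\xb=0$ and $\xba=0$.

ad (i)$\Rightarrow$(iii),(iv): Let $f$ be variationally $\sigma$-convex with $\sigma>0$. Then $f$ is first-order regular, and Corollary \ref{CorSeq}(i) yields the Legendre condition. For a sequence of either type satisfying \eqref{EqLimit}, the same corollary gives
\[\skalp{z^*,z}=\lim_k\skalp{z_k^*,z_k}\geq\sigma\liminf_k\norm{z_k}^2\geq\sigma\norm z^2.\]

ad (iii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i): We first convexify $f$ by a quadratic form of finite rank. By (L1) and Corollary \ref{CorSeq}(ii), $f$ is prox-regular. Thus \eqref{EqNbh} holds with some $s=-r\leq0$ and some $\epsilon_0>0$. Let $E$ be the set of all $(z,\epsilon)\in X\times(0,\epsilon_0]$ such that $\norm z=1$ and
\[\skalp{z^*,z}<\epsilon\quad\text{for some }(x,x^*)\in G(\epsilon)\text{ and some }z^*\in\hD(x,x^*)(z).\]
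By (L2), no sequence in $E$ converges weakly to $(0,0)$. By (T5), some weak neighborhood of $(0,0)$ misses $E$. So there are $a_1,\dots,a_m\in X^*$ and $\alpha\in(0,\epsilon_0]$ such that $(z,\alpha)\notin E$ whenever $\sum_i\skalp{a_i,z}^2<1$. Define
\[Qz:=(r+\alpha)\sum_{i=1}^m\skalp{a_i,z}a_i,\qquad f_t(x):=f(x)+\frac t2\skalp{Qx,x}\quad(0\leq t\leq1).\]
If $(x,x^*)\in G(\alpha)$, $\norm z=1$ and $z^*\in\hD(x,x^*)(z)$, then either $\skalp{z^*,z}\geq\alpha$ or $\skalp{Qz,z}\geq r+\alpha$. In both cases $\skalp{z^*+Qz,z}\geq\alpha$. By Lemma \ref{LemCalc}, $f_1$ is prox-regular and satisfies \eqref{EqNbh} with $s=\alpha$ on some localization. Theorem \ref{ThNbh} shows that $f_1$ is variationally $\alpha$-convex.

Now put $\mu(t):=\varco f_t$ and suppose, contrary to (i), that $\mu(0)\leq0$. Then $\mu(0)$ is finite, and $\mu$ is real-valued and continuous by Lemma \ref{LemCalc}. Since $\mu(1)\geq\alpha$, it has a largest zero $t_0\in[0,1)$. Choose $t_k\in(t_0,1]$ with $t_k\to t_0$, so that $0<\mu(t_k)\to0$. Apply Lemma \ref{LemKernel} to $f_{t_k}$ with $\sigma=2\mu(t_k)$ and $\epsilon=1/k$, and return to $f$ by Lemma \ref{LemCalc}. We obtain a normalized sequence for $f$ with
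\[\norm{z_k^*+t_kQz_k}\to0,\]
which we choose to be a coderivative sequence in case (iii) and an SC sequence in case (iv).

After passing to a subsequence, $z_k\wto z$. Since $Q$ has finite rank, $z_k^*\to z^*:=-t_0Qz$ in norm. Corollary \ref{CorSeq}(i), applied to $f_1$, gives
\[\alpha\leq\lim_k\skalp{z_k^*+Qz_k,z_k}=(1-t_0)\skalp{Qz,z},\]
and so $z\neq0$. But $\skalp{z^*,z}=-t_0\skalp{Qz,z}\leq0$. This contradicts \eqref{EqPD} or \eqref{EqSC}, respectively.
\end{proof}

For compact perturbations of strongly convex functions, positive definiteness is the only condition left to check.

\begin{corollary}
Let $h\in C^2(X)$ have a compact Hessian $\nabla^2h(\xb):X\to X^*$, and let the lsc function $g$ be variationally strongly convex at $\xb$ for $-\nabla h(\xb)\in\partial g(\xb)$. Then $\xb$ is a tilt-stable local minimizer of $g+h$ if and only if
\[\skalp{w^*+\nabla^2h(\xb)z,z}>0\quad\text{whenever }w^*\in D_g^*(\partial g)(\xb,-\nabla h(\xb))(z),\ z\neq0.\]
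\end{corollary}
\begin{proof}
By Lemma \ref{LemCalc}, $g+h$ is prox-regular at $\xb$ for $0$. Its coderivative sequences are the sequences $(z_k,w_k^*+\nabla^2h(x_k)z_k)$, where $(z_k,w_k^*)$ is a coderivative sequence for $g$ with base points $x_k$. If $z_k\wto z$, then $\nabla^2h(x_k)z_k\to\nabla^2h(\xb)z$ in norm. Hence $g+h$ inherits (L2) from $g$, and its limiting coderivative is that of $g$ plus $\nabla^2h(\xb)$. Now apply Theorem \ref{ThMain}.
\end{proof}

In Hilbert spaces there is a quantitative version for exact bounds of either sign. It is modeled on the splitting of the spectrum of a self-adjoint operator into eigenvalues and essential spectrum. Identify $X^*$ with $X$ and fix one type of sequence: coderivative sequences or, if $X$ is separable, SC sequences. Call $\lambda\in\R$ an {\em eigenvalue} if some sequence of this type satisfies
\[z_k\wto z\neq0,\qquad\norm{z_k^*-\lambda z_k}\to0.\]
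Let $\lambda_{\rm p}$ be the infimum of the eigenvalues. Let $\lambda_{\rm ess}$ be the infimum of $\liminf_k\skalp{z_k^*,z_k}$ over the normalized sequences of this type with $z_k\wto0$.

\begin{theorem}\label{ThBound}
Let $X$ be a Hilbert space, and let $f$ be first-order regular and satisfy {\rm(L1)}. Then
\[\varco f=\min\{\lambda_{\rm p},\lambda_{\rm ess}\}.\]
If $\varco f<\lambda_{\rm ess}$, then $\varco f$ is the smallest eigenvalue.
\end{theorem}
\begin{proof}
By Corollary \ref{CorSeq}, the number $\lambda:=\varco f$ satisfies $-\infty<\lambda\leq\min\{\lambda_{\rm p},\lambda_{\rm ess}\}$. So we may assume that $\lambda$ is finite. In a Hilbert space, subtracting $\frac c2\norm{\cdot-\xb}^2$ from $f$ lowers $\Delta$ at corresponding pairs by exactly $\frac c2\norm{y-x}^2$. Hence $f-\frac12(\lambda-\frac1k)\norm{\cdot-\xb}^2$ has exact bound $1/k$. Apply Lemma \ref{LemKernel} to this function with $\sigma=2/k$ and $\epsilon=1/k$. By Lemma \ref{LemCalc} we get a normalized sequence of the chosen type for $f$ with $\norm{z_k^*-\lambda z_k}<3/k$.

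A subsequence of $z_k$ converges weakly to some $z$. If $z\neq0$, then $\lambda$ is an eigenvalue. If $z=0$, then $\lambda_{\rm ess}\leq\lambda$.
\end{proof}

\begin{remark}
Let $X=\R^n$ and let $f$ be prox-regular. Then $\lambda_{\rm ess}=\infty$. By Corollary \ref{CorSeq}(i), $\skalp{z^*,z}/\norm z^2\geq\varco f$ for all pairs with $z\neq0$ in $\gph D_f^*(\partial f)(\xb,\xba)$ and in $\Sigma_f(\xb,\xba)$. If $\varco f$ is finite, Theorem \ref{ThBound} gives equality for some pair in each of the two sets. Thus both infima of this quotient equal $\varco f$. Together with Proposition \ref{PropTilt}, this recovers the quantitative coderivative and SC criteria of \cite[Theorem 5.1 and Corollary 5.4]{Gf}.
\end{remark}

Example \ref{ExFOR}(b) shows that first-order regularity cannot be removed from Theorem \ref{ThMain}(iii). We close by checking the other ingredients. In each case $\xb=\xba=0$, and $e_i$ denotes the $i$-th unit vector of $\ell^2$.

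\begin{example}
(a) Neither (L2) nor the term $\lambda_{\rm ess}$ can be omitted. For $c\in[0,1)$ consider on $\ell^2$ the convex $C^{1,1}$ function
\[f(x)=\frac12\norm x^2-\frac{1-c}2\sum_{i\geq1}\max\{x_i-1/i,0\}^2.\]
The function $f-\frac c2\norm\cdot^2$ is convex, and it is affine on each ray $\{te_i\mid t\geq1/i\}$. Hence $\varco f=c$. At a point with $x_i<1/i$, every tangent pair and every regular coderivative pair has equal $i$-th coordinates; for the latter, test \eqref{EqCoder} with $u=x\pm te_i$. So the limiting coderivative and the SC cone contain only pairs with $z^*=z$. For $c=0$, conditions \eqref{EqPD} and \eqref{EqSC} hold without tilt stability. For $0<c<1$, the finite-dimensional formula would give $\varco f\geq1$.

(b) Condition (L1) cannot be omitted. The function $f(x)=-|x|^{3/2}$ on $\R$ is $C^1$ and hence first-order regular. The graph of $f'$ is a $C^1$ curve with a vertical tangent at the origin. So \eqref{EqPD} and \eqref{EqSC} hold vacuously, although $0$ is a strict maximizer.

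(c) Norm convergence of $z_k^*$ in \eqref{EqLimit} cannot be replaced by weak convergence. With indices starting at $0$, the function
\[f(x)=\frac12\norm x^2+\frac12\sum_{i\geq1}\max\{2x_i-x_0,0\}^2\]
is lsc and strongly convex on $\ell^2$. Near $(e_0+e_k)/k$ it is quadratic, and its values and gradients at these points tend to $0$. The Hessian there maps $z_k=e_0+e_k$ to $z_k^*=3e_k$. The weak limit $(e_0,0)$ would violate both \eqref{EqPD} and \eqref{EqSC}.
\end{example}

\end{document}
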